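\documentclass[12pt, journal, draftclsnofoot, onecolumn]{IEEEtran}
\usepackage{algorithm,algorithmic,natbib,booktabs}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\NAM}{\textsc{Relay}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ent}{\mathbb{H}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\slazy}{\sigma_{\mathrm{lazy}}}
\begin{document}

\title{The Limit of Linear Speedup in Parallel Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $M$ agents that act for $T$ steps, without resets, in independent copies of an unknown Markov Decision Process with $S$ states, $A$ actions and diameter $D$. Such a team is usually compared with one agent that has $MT$ steps. We determine when this comparison is valid. Up to logarithmic factors, the minimax total regret is
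\[
\min\big\{MT,\ \sqrt{DSAMT}+M\sigma\big\},\qquad \sigma=\min\big\{DS,\ S^2+D\sqrt S\big\},
\]
provided that $MT$ exceeds a fixed polynomial in $D,S,A$ and that $D\ge C\log(MS)$. Thus each agent pays a cost $\sigma$ that neither more agents nor more communication can remove. If every action leaves the state unchanged with probability at least $1/2$, the cost becomes $D\min\{D,\sqrt S\}$. The upper bounds are attained by a new algorithm, \NAM. They rest on a bound on how accurately an $S$-state Markov chain can keep time.
\end{abstract}

\section{Introduction}\label{sec:intro}

Vehicle fleets, warehouse robots and replicated recommendation servers run many learners at once, each in its own copy of one task. The reason to pool their experience is speed: $M$ learners should finish in a $1/M$ fraction of the time. In a continuing task, however, a learner cannot be reset or put on hold while the others find out where it should go. This paper asks how much speedup is possible under that constraint.

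\citet{agarwal2021} studied this setting for Markov Decision Processes (MDPs) of diameter $D$. Their benchmark is a single agent with $MT$ steps, and they bound the total regret of their algorithm \textsc{dist-UCRL} by $\tilde O(DS\sqrt{MAT})$. Their proof also produces additive terms, the largest being $\tilde O(M^2DS^{5/2}A^2)$, which are negligible only when $T$ is large compared with $M$.

Such terms decide whether adding agents helps. A term $M\sigma$ in the total regret is a regret of $\sigma$ per agent, whatever the size of the team. We call $\sigma$ the \emph{serial cost}. Travel alone forces a serial cost of order $D$. The usual analysis has about $SA$ policy changes, each costing every agent $D$, and so suggests $DSA$. To our knowledge the correct value was not known.

We show that the minimax regret is $\tilde\Theta(\min\{MT,\sqrt{DSAMT}+M\sigma\})$. The serial cost does not depend on $A$, and it has three regimes:
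\begin{center}
\begin{tabular}{lccc}
\toprule
Diameter & $D\le S$ & $S\le D\le S^{3/2}$ & $D\ge S^{3/2}$\\
Order of $\sigma$ & $DS$ & $S^2$ & $D\sqrt S$\\
\bottomrule
\end{tabular}
\end{center}
The regret per agent therefore falls as $1/\sqrt M$ until $M$ is about $DSAT/\sigma^2$, and then stops falling.

The explanation is timing. One agent's discovery helps another only if the second reaches the same place later. An MDP can keep all agents in lockstep, so that each discovery arrives just after everyone has made the relevant choice. To do so it must act as a clock. We prove that an $S$-state clock has limited accuracy: some state is always occupied at many well-separated times. Our algorithm \NAM\ releases waves of explorers from that state. An entropy argument shows that the waves can overlap and still learn from each other. The bound on Markov clocks may be useful elsewhere.

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:model} fixes the model. Section~\ref{sec:algo} presents \NAM, and Section~\ref{sec:results} bounds its regret. Section~\ref{sec:lower} gives the matching lower bound, and Section~\ref{sec:concl} concludes. The appendices contain the remaining proofs.

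\section{Related Works}\label{sec:related}

For one agent, \citet{jaksch2010} proved a regret upper bound of $\tilde O(DS\sqrt{AT})$ and a lower bound of $\Omega(\sqrt{DSAT})$. The lower bound is attained, up to logarithms, once $T$ exceeds a polynomial in the other parameters \citep{zhang2019,boone2024,zamir2026}. Our requirement on $MT$ is of the same kind.

Learning with concurrent agents was studied by \citet{guo2015} and \citet{dimakopoulou2018}, among others. The closest work to ours is \citet{agarwal2021}, whose model we adopt. Most later regret bounds concern episodic problems \citep{lancewicki2022,zheng2024,labbi2025,liang2026}. They obtain a linear speedup in the leading term and typically carry an additive term proportional to $M$. \citet{jiao2026} study the sample complexity of federated average-reward Q-learning. These works do not determine the serial cost without resets.

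In graph exploration, \citet{dereniowski2015} showed that polynomially many agents explore an undirected graph in time proportional to its diameter. They release agents in waves from a root at which agents may wait. We borrow the idea of waves. In our problem moves are random and irreversible, and there may be nowhere to wait. Our wave strategy is obtained by combining an entropy argument with the minimax theorem, a method from the bandit literature \citep{russo2016,bubeck2015}.

For Markov chains, \citet{aldous1987} showed that a hitting time in an $S$-state continuous-time chain has standard deviation at least $1/\sqrt S$ times its mean. \citet{norris2017} bounded the probability that a hitting time takes a given value. We need a statement about all the times at which a state is occupied, for chains that may be periodic, and we prove it directly.

The second stage of \NAM\ uses known ideas. These are log-barrier exploration \citep{abe1999,simchilevi2022,levy2024}, multiplicative approximation of occupancy measures \citep{zhang2022}, and total variance bounds \citep{azar2013}. Combination locks were used for batch lower bounds by \citet{huang2022} and \citet{zhang2022}. There the batches are imposed by the protocol. In our construction the MDP imposes them on a team that communicates freely.

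\section{System Model}\label{sec:model}

An MDP $\mathcal M$ has a set $\mathcal S$ of $S$ states, actions $\{1,\dots,A\}$ with $A\ge2$, a transition kernel $P$, and rewards in $[0,1]$ with means $\bar r$. For a pair $z=(s,a)$ we write $P_z=P(\cdot|s,a)$. We call $\mathcal M$ \emph{lazy} if $P(s|s,a)\ge1/2$ for all $(s,a)$.

\begin{definition}[Diameter]
$\mathcal M$ has diameter at most $D$ if, for all states $s\ne s'$, some policy reaches $s'$ from $s$ in expected time at most $D$. We take $D\ge1$.
\end{definition}

The $M$ agents start in the same state. At each step $t=0,\dots,T-1$, every agent $i$ must play an action. It receives a reward $r_{i,t}$ and moves according to $P$, independently of the others. An algorithm $\mathscr A$ knows $\mathcal S,A,D,M,T$ and may use all past observations of all agents. With $\rho^*$ the optimal average reward, its regret is
\[
\Delta(\mathcal M,\mathscr A)=MT\rho^*-\E\sum_{i=1}^M\sum_{t=0}^{T-1}r_{i,t}.
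\]
The minimax regret is $\Delta^*=\inf_{\mathscr A}\sup_{\mathcal M}\Delta(\mathcal M,\mathscr A)$. The supremum is over start states and MDPs with at most $S$ states, $A$ actions and diameter at most $D$. Restricting it to lazy MDPs defines $\Delta^*_{\mathrm{lazy}}$. Put
\[
\sigma=\min\{DS,\,S^2+D\sqrt S\},\qquad \slazy=D\min\{D,\sqrt S\}.
\]
Note that $\sigma$ is within a factor $2$ of $S\min\{D,S\}+D\sqrt S$.

There is a bias function $v:\mathcal S\to[0,D]$ such that
\[
\gap(s,a):=\rho^*+v(s)-\bar r(s,a)-P_{s,a}v\ge0,
\]
with equality for the actions of a deterministic policy $\pi^*$ \citep{puterman1994,jaksch2010}. Telescoping $v$ along a trajectory gives two facts.
\begin{itemize}
\item[(G1)] The regret is at most $MD$ plus the expected sum of the gaps of all pairs played.
\item[(G2)] Between two stopping times whose expected distance is $\ell$, an agent's expected sum of gaps is at most $\ell+D$.
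\end{itemize}

The notation $\tilde O,\tilde\Theta$ hides powers of $\log(2DSAMT)$. We set $L=\lceil C_0\log(2DSAMT)\rceil$ for a large absolute constant $C_0$. An event holds \emph{with high probability} if it fails with probability at most $(DSAMTL)^{O(1)}2^{-L}$. Gaps are at most $D+1$, so for large $C_0$ such failures add $O(1)$ to the regret.

\section{\NAM\ Algorithm}\label{sec:algo}

\NAM\ has two stages. \textsc{Survey} builds a model $Q$ that is accurate enough to travel between any two states in $O(D)$ steps. \textsc{Learn} uses this ability to minimize regret. The algorithm stops at time $T$. If a prescribed computation is impossible, the agents act arbitrarily from then on. Set
\begin{equation}\label{eq:params}
\begin{gathered}
g=\lceil D/S\rceil,\qquad B=\lceil 8D/g\rceil,\qquad H=gB,\\
N=16(B+\min\{S,H\}),\qquad \eta=(2^{24}NHS^2)^{-2}.
\end{gathered}
\end{equation}
Then $8D\le H\le10D$, $N=O(\min\{D,S\})$ and $Ng=O(D)$. For lazy MDPs we use $g=1$ instead, so that $N=O(D)$.

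\subsection{The wave game}

The survey simulates a one-player game on an unknown kernel $Q$ from a known finite set. Waves $j=1,\dots,N$ start at a source state $x$. Each makes $H$ steps, divided into blocks $k=0,\dots,B-1$ of $g$ steps. Block $k$ of wave $j$ reveals a set of states $R_{j,k}$, together with their rows $Q(\cdot|s,a)$ for all $a$.

Before this block, the player sees only what was revealed by the blocks $(j',k')$ with
\begin{equation}\label{eq:order}
j'\le j\quad\text{and}\quad j'+k'<j+k.
\end{equation}
Let $K_{j,k}$ be the union of those sets $R_{j',k'}$. The player chooses decision rules $\pi_{j,h}(a|s)$ for $kg\le h<(k+1)g$. The mass of the wave starts from $\mu_{j,0}=\delta_x$ and moves only out of known states:
\begin{equation}\label{eq:flow}
\mu_{j,h+1}(s')=\sum_{s\in K_{j,k}}\sum_a\mu_{j,h}(s)\,\pi_{j,h}(a|s)\,Q(s'|s,a).
\end{equation}
The block reveals $R_{j,k}=\{s:\mu_{j,h}(s)\ge\eta\text{ for some }kg\le h<(k+1)g\}$. Lemma~\ref{lem:waves} supplies a randomized strategy for this game.

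\subsection{The survey}

Let $T_0$ and $\theta$ be given by Lemma~\ref{lem:clock}, using part (b) for lazy MDPs. Put
\[
n_0=\lceil SL(2H/\eta)^2\rceil,\qquad m=\lceil32n_0L/(\theta^2\eta)\rceil,\qquad M_0=m\big(1+SL(T_0+1)HA\big).
\]
Then $M_0\le(DSAL)^{O(1)}$. The game is played over the kernels whose entries are multiples of $1/n_0$. If $M\ge M_0$, we run Algorithm~\ref{alg:survey}.

\begin{algorithm}[htbp]
\caption{\textsc{Survey}}\label{alg:survey}
\begin{algorithmic}[1]
\STATE Set aside $m$ agents as \emph{beacons}. For each state $x$, form $L$ \emph{crews}. Each crew has an independent copy of the wave strategy with source $x$, and a \emph{squad} of $m$ agents for each $(t,h,a)$ with $0\le t\le T_0$ and $0\le h<H$.
\FOR{$t=0,\dots,T_0+H-1$}
\FOR{each state $x$ holding at least $\theta m/2$ beacons}
\IF{$t\le T_0$, fewer than $N$ waves have left $x$, and none left in the last $g-1$ steps}
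\STATE Launch the next wave $j$. In each crew of $x$, the members of squad $(t,h,a)$ that are at $x$ will follow $\pi_{j,0},\dots,\pi_{j,h-1}$ and then play $a$. This last move is a \emph{probe}. The rules of a block are computed when that block begins.
\ENDIF
\ENDFOR
\STATE Every agent without other instructions plays action $1$.
\STATE Once $(s,a)$ has $n_0$ probes, fix $Q(\cdot|s,a)$ as the empirical law of the first $n_0$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

If $M<M_0$, one agent instead runs the sampler of \citet[Theorem~1]{tarbouriech2021}. With probability $1-\delta$, it collects $n_0$ samples of every pair within $\tilde O(n_0SAD+D^{3/2}S^2A)$ steps, where logarithms of $1/\delta$ are also hidden. We take $\delta=e^{-L}$ and form $Q$ from the first $n_0$ samples of each pair.

After the survey, to \emph{travel} to a state $y$ means the following. The agent runs the policy that maximizes the $Q$-probability of reaching $y$ within $H$ steps, and repeats it until $y$ is reached.

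\subsection{The learning stage}

An \emph{episode} $(\nu,\pi,\ell)$ draws a state from $\nu$ and travels there. It then follows the stationary policy $\pi$, stopping after each step with probability $1/\ell$. Put $\gamma=1-1/\ell$. The \emph{occupancy} $d(z)$ of the episode under a kernel $P'$ is the expected number of plays of $z$ after the travel. It satisfies
\begin{equation}\label{eq:occ}
\sum_a d(s,a)-\gamma\sum_z d(z)P'_z(s)=\nu(s),\qquad \sum_z d(z)=\ell.
\end{equation}
Conversely, every nonnegative solution of \eqref{eq:occ} is the occupancy of the policy $\pi(a|s)\propto d(s,a)$.

Let $\bar M$ be the least multiple of $M$ that is at least $10^6S^4AL$. Each epoch has $\bar M$ \emph{slots}, and each agent serves $\bar M/M$ of them in turn. With $C_1$ a large absolute constant, put
\[
\kappa=54SA/\bar M,\qquad \mathcal E_\ell=C_1\big(\sqrt{D\ell\kappa L}+D\big).
\]

\begin{algorithm}[htbp]
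\caption{\textsc{Learn}}\label{alg:learn}
\begin{algorithmic}[1]
\STATE Divide $\bar M$ slots of length $LH+1$ evenly among the pairs $(s,a)$. In each slot, travel to $s$ and play $a$.
\FOR{epochs $\ell=1,2,4,\dots$}
\STATE Pool the data of this stage into counts $n(z)$ and estimates $\hat P,\hat r$.
\STATE Call $\hat d$ \emph{feasible} if it is the $\hat P$-occupancy of an episode $(\nu,\pi,\ell)$ with $\min_s\nu(s)\ge1/(2S)$, and $\sum_z\hat d(z)/n(z)\le2\kappa$.
\STATE Choose the episode whose feasible $\hat d$ maximizes $\langle\hat r,\hat d\rangle+\frac{\mathcal E_\ell}{SA}\sum_z\log\hat d(z)$.
\STATE In each of $\bar M$ slots of length $L(\ell+H)$, repeat this episode until the slot ends.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Results for \NAM}\label{sec:results}

\begin{theorem}\label{thm:upper}
There is an absolute constant $c$ such that, for all $M,T\ge1$ and every MDP of diameter at most $D$,
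\[
\Delta(\mathcal M,\NAM)=\tilde O\big(\sqrt{DSAMT}+M\sigma+(DSA)^c\big).
\]
For lazy MDPs, $\sigma$ may be replaced by $\slazy$.
\end{theorem}

The proof uses four lemmas. The first limits the accuracy of a Markov clock. It makes no assumption of reversibility, irreducibility or aperiodicity.

\begin{lemma}\label{lem:clock}
Let $S,N,g\ge1$ be integers and $\lambda=\log(4NgS)$.

(a) There are an integer $T_0=O(\lambda^5N(S+g\sqrt S))$ and a number $\theta=\Omega(\lambda^{-2}S^{-1})$ with the following property. Every Markov chain $(X_t)$ on $S$ states, with any initial law, has a state $x$ and times $t_1<\dots<t_N\le T_0$ such that
\[
t_{j+1}-t_j\ge g\quad\text{and}\quad \Prob(X_{t_j}=x)\ge\theta\quad\text{for all }j.
\]

(b) For lazy chains and $g=1$, one can take $T_0=O(\lambda^5N\min\{N,\sqrt S\})$ and $\theta=\Omega(\lambda^{-4}S^{-2})$.
\end{lemma}

The second lemma shows that $N$ waves suffice, even though a wave may start long before its predecessors have finished.

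\begin{lemma}\label{lem:waves}
For each source $x$, the wave game has a randomized strategy with the following property. Suppose that, under $Q$, some policy started at $x$ visits $y$ before time $H$ with probability at least $3/4$. Then the strategy reveals $y$ with probability at least $1/2$.
\end{lemma}

The last two lemmas describe the two stages.

\begin{lemma}\label{lem:survey}
With high probability the survey returns a kernel $Q$ whose rows are all within total variation distance $\eta/(2H)$ of those of $P$.
\end{lemma}

\begin{lemma}\label{lem:learn}
Given such a $Q$, the expected sum of gaps in \textsc{Learn} is $\tilde O(\sqrt{DSAMT}+MD+DS^4A)$.
\end{lemma}

The lemmas are proved in Appendices~\ref{app:clock}--\ref{app:learn}.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If $M\ge M_0$, the survey lasts $T_0+H$ steps. By \eqref{eq:params} and Lemma~\ref{lem:clock}(a), this is $\tilde O(S\min\{D,S\}+D\sqrt S)=\tilde O(\sigma)$. In the lazy case it is $\tilde O(\slazy)$, by part (b). By (G2), the expected sum of gaps in the survey is at most $M(T_0+H+D)$. If $M<M_0$, both $M$ and the length of the survey are at most $(DSAL)^{O(1)}$, and so is the sum of gaps. In either case, Lemmas~\ref{lem:survey} and~\ref{lem:learn} and (G1) finish the proof.
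\end{proof}

\section{Lower Bound: Agents in Lockstep}\label{sec:lower}

\begin{theorem}\label{thm:lower}
There are absolute constants $C,c'>0$ such that, if $S\ge C$ and $D\ge C\log(MS)$, then for all $T\ge1$,
\[
\Delta^*\ge c'\min\Big\{MT,\ \sqrt{DSAMT}+\frac{M\sigma}{\log^3(MS)}\Big\}.
\]
The same holds for $\Delta^*_{\mathrm{lazy}}$ with $\slazy$ in place of $\sigma$. Both bounds remain true if, within each step, the agents act in turn and see the outcomes of those before them.
\end{theorem}

The last sentence covers the round-robin protocol \textsc{mod-UCRL2} of \citet{agarwal2021}. So a bound of the form $\tilde O(DS\sqrt{MAT})$ cannot hold uniformly in $M$, even for that protocol. Combining Theorems~\ref{thm:upper} and~\ref{thm:lower} with the trivial bound $MT$ gives our main result.

\begin{corollary}\label{cor:main}
If $S\ge C$, $D\ge C\log(MS)$ and $MT\ge(DSA)^{2c}$, then
\begin{align*}
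\Delta^*&=\tilde\Theta\Big(\min\big\{MT,\ \sqrt{DSAMT}+M\min\{DS,\,S^2+D\sqrt S\}\big\}\Big),\\
\Delta^*_{\mathrm{lazy}}&=\tilde\Theta\Big(\min\big\{MT,\ \sqrt{DSAMT}+MD\min\{D,\sqrt S\}\big\}\Big).
\end{align*}
\end{corollary}

The hard instance is a \emph{ring of locks}. It has $q$ locks, each lock has $\ell$ stages, and each stage has $k\ge2$ layers. The $n=q\ell k$ layers form a cycle. Each layer has three states, called lanes $0$, $1$ and $\bot$. Each stage has a secret bit. In the ring, whatever its action, an agent advances one layer with probability $p$ and otherwise stays in place. On advancing it keeps its lane, with three exceptions.
\begin{enumerate}
\item On leaving the first layer of a stage with action $a$, an agent in lane $0$ or $1$ moves to lane $a\bmod2$.
\item On leaving the last layer of a stage, an agent \emph{passes} if its lane equals the secret bit. It then moves to lane $0$. Other agents move to lane $\bot$.
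\item At the end of a lock, an agent that passes moves to a goal state instead. Every other agent moves to lane $0$ of the next lock.
\end{enumerate}
The agents start in lane $0$ at the beginning of a lock. The reward is $1$ at the goal and $0$ elsewhere. At the goal, action $1$ stays there, so $\rho^*=1$. The other actions enter a balanced binary tree whose leaves are the $3n$ ring states. The parity of the action selects a child. Moves into and down the tree succeed with probability $1/2$, and otherwise the agent stays in place.

This MDP has $6n$ states and is lazy if $p\le1/2$. From any ring state, a policy that knows the bits can finish the current lock and open the next. If $6n\le S$, the diameter is therefore at most $2\ell k/p+4\log_2S+2$. Under the hypotheses of Theorem~\ref{thm:lower}, the instance is in our class whenever
\begin{equation}\label{eq:admissible}
6n\le S\quad\text{and}\quad \ell k/p\le D/4.
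\end{equation}

\begin{proof}[Proof outline of Theorem~\ref{thm:lower}]
With $p=1$, all agents are always in the same layer. They learn $O(\log(MS))$ bits of each lock per lap, and a lap takes about $S$ steps. With $\ell\approx\min\{D,S\}$, this gives the term $S\min\{D,S\}$. With small $p$, the agents drift apart by only about $\sqrt n$ layers in one lap. If the stages are longer than this, everyone has chosen a lane before anyone learns the bit. This gives $D\sqrt S$. Appendix~\ref{app:lower} contains the complete proof.
\end{proof}

\section{Conclusion}\label{sec:concl}

We determined the minimax regret of parallel reinforcement learning without resets, up to logarithmic factors, under the conditions of Corollary~\ref{cor:main}. It is the regret of one agent with $MT$ steps plus a serial cost for each agent. The serial cost exceeds the travel time $D$ by a factor between $\sqrt S$ and $S$. It measures how long an MDP can keep a team synchronized.

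The result is information-theoretic. The wave strategy comes from the minimax theorem, and we do not know how to compute it efficiently. \NAM\ also needs a bound on $D$, and the exponent $c$ is large. Removing these limitations is left open.

\appendices

\section{Proof of the Bound on Markov Clocks}\label{app:clock}

Symbols introduced in an appendix are local to it.

\begin{proof}[Proof of Lemma~\ref{lem:clock}(a)]
The idea is that, if the lemma fails, the chain occupies few states at any one time and so makes many short loops. These loops blur its timing. We repeat this argument at increasing scales.

Let $\Gamma$ be the kernel, $p_t$ the law of $X_t$, and $p_t^w=\frac1w\sum_{i=0}^{w-1}p_{t+i}$. Write $\|\cdot\|$ for total variation distance. Choose the integer $q$ with $4N<2^q\le8N$, and set
\[
R=\lfloor\log_2q\rfloor+1,\qquad \alpha=3^{-R}/4,\qquad w_r=g\,2^{\,q-\lfloor q/2^r\rfloor}\quad(0\le r\le R).
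\]
Then $w_0=g$, $4Ng<w_R\le8Ng$, $w_r$ divides $w_{r+1}$, and
\begin{equation}\label{eq:scales}
w_{r+1}^2\le2w_rw_R\le16Ng\,w_r.
\end{equation}
Let $n$ be the least multiple of $w_R$ such that
\begin{equation}\label{eq:n}
n\ge40NS/\alpha\quad\text{and}\quad n\ge144\,\xi Ng\sqrt S/\alpha^2,\qquad\text{where }\xi=1+\log_2n.
\end{equation}
Take $T_0=(2R+2)n$ and $\theta=\alpha/S$. These have the stated orders, because $1/\alpha=O(\lambda^{1.6})$.

Suppose the conclusion fails. Selecting times greedily shows that, for each $x$, the times $t\le T_0$ with $p_t(x)\ge\theta$ are covered by fewer than $N$ intervals of $g$ integers. Let $U_t$ be the set of $x$ with $p_{t+i}(x)\ge\theta$ for some $0\le i<g$. Then $p_t^g(U_t)\ge1-\alpha$, and
\begin{equation}\label{eq:rare}
\text{each state lies in $U_t$ for at most $2Ng$ values of $t\le T_0-g$.}
\end{equation}

Put $\epsilon_r=(2\cdot3^r-1)\alpha$, so that $\epsilon_0=\alpha$ and $\epsilon_{r+1}-\epsilon_r=2\epsilon_r+2\alpha$. We prove by induction on $r<R$ that
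\begin{equation}\label{eq:shift}
\|p^{w_r}_{t+u}-p^{w_r}_t\|\le\epsilon_{r+1}-\epsilon_r\qquad\text{for }t\ge2(r+1)n,\ \ 0\le u\le w_{r+1}.
\end{equation}
Each $p_t^{w_{i+1}}$ is an average of measures $p_{t+u}^{w_i}$ with $0\le u<w_{i+1}$. So the cases before $r$ imply
\begin{equation}\label{eq:conc}
p_t^{w_r}(U_t)\ge1-\epsilon_r\qquad\text{for }t\ge2rn.
\end{equation}
Write $w=w_r$ and $W=w_{r+1}$.

\textbf{1. The path makes many loops.} By \eqref{eq:rare} and averaging, some $t_0\in[2rn,2rn+w)$ satisfies $\sum_{0\le i<n/w}|U_{t_0+iw}|\le2NgS/w$. Split $J=[t_0,t_0+n)$ into cells of length $w$. Call a time $\tau$ in the cell starting at $t_0+iw$ \emph{good} if $X_\tau\in U_{t_0+iw}$. Let $G$ be the event that at least $n/2$ times are good. By \eqref{eq:conc} and Markov's inequality, $\Prob(G)\ge1-2\epsilon_r$.

Split each cell into at most $5/\alpha$ consecutive pieces, so that times in one piece differ by at most $\alpha w/4$. In each piece, repeatedly select an interval $[\tau,\tau+l]$. Here $\tau$ is the first good time not yet covered, and $\tau+l$ is the last time in the piece with $X_{\tau+l}=X_\tau$. We allow $l=0$.

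The selected intervals are disjoint and cover all good times. Within a piece they start at distinct states of the cell's set $U$. Their total number is therefore at most $10NgS/(\alpha w)$, which is at most $n/4$. On $G$ we get $\sum l\ge n/4$, and Cauchy--Schwarz gives
\begin{equation}\label{eq:loops}
\sum l^2\ge\frac{n^2\alpha w}{160NgS}.
\end{equation}

\textbf{2. Each loop moves a bounded martingale.} Fix $t$ and $u$ as in \eqref{eq:shift}, and a function $f$ on the states with values in $[0,1]$. Let $\bar f=\frac1w\sum_{i=0}^{w-1}\Gamma^if$. For $\tau\le t$ and $i\ge0$, define
\[
F_\tau(i)=(\Gamma^{t+i-\tau}\bar f)(X_\tau),\qquad Y_\tau=F_\tau(u)-F_\tau(0),\qquad Z_\tau=\sum_{i=0}^{u-1}F_\tau(i).
\]
All three are martingales in $\tau$. We have $Y_\tau\le1$, $0\le Z_\tau\le W$ and $\E Y_0=(p_{t+u}^w-p_t^w)f$. Also $|F_\tau(i+1)-F_\tau(i)|\le1/w$, because $\|\Gamma\bar f-\bar f\|_\infty\le1/w$.

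If $X_\tau=X_{\tau+l}$, then $F_\tau(i)=F_{\tau+l}(i+l)$. Hence
\begin{equation}\label{eq:loopmove}
Z_\tau-Z_{\tau+l}=\sum_{i=0}^{l-1}\big(F_{\tau+l}(u+i)-F_{\tau+l}(i)\big)\ge l\,(Y_{\tau+l}-2l/w).
\end{equation}
Let $G'$ be the event that $Y_\tau>\alpha$ for all $\tau\le t$. Let $V$ be the sum of $(Z_\tau-Z_{\tau+l})^2$ over the selected intervals. On $G'$, the right side of \eqref{eq:loopmove} is at least $l\alpha/2$. By \eqref{eq:loops},
\[
V\ge\frac{n^2\alpha^3w}{640NgS}\quad\text{on }G\cap G'.
\]

\textbf{3. A bounded martingale cannot move that much.} Each selected interval is a union of at most $2\xi$ dyadic intervals. So $V$ is at most $2\xi$ times the sum of the squared increments of $Z$ over all dyadic intervals in $J$. There are at most $\xi$ dyadic lengths. By orthogonality of increments, each length contributes at most $W^2$ in expectation. Thus $\E V\le2\xi^2W^2$. By Markov's inequality, \eqref{eq:scales} and \eqref{eq:n},
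\[
\Prob(G\cap G')\le\frac{20480\,\xi^2N^2g^2S}{\alpha^3n^2}\le\alpha.
\]
Stop $Y$ when it is first at most $\alpha$, or at time $t$. This gives $\E Y_0\le\alpha+\Prob(G')\le2\alpha+2\epsilon_r$. Since $f$ was arbitrary, \eqref{eq:shift} follows.

\textbf{4. The contradiction.} Take $t=2Rn$ and $w=w_{R-1}$. For $0\le u<w_R$, \eqref{eq:shift} and \eqref{eq:conc} give $p_t^w(U_{t+u})\ge1-\epsilon_R\ge1/2$. Summing over $u$ and using \eqref{eq:rare} gives $w_R/2\le2Ng$. This contradicts $w_R>4Ng$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:clock}(b)]
Write $\Gamma=(I+\Gamma')/2$ with $\Gamma'$ stochastic. Then $p_t(x)=\sum_kb_t(k)a_k$, where $b_t$ is the $\mathrm{Bin}(t,1/2)$ mass function and $a_k=(p_0\Gamma'^k)(x)\in[0,1]$. For $0\le u\le\sqrt t$ and $k\le t$,
\[
\frac{b_t(k)}{b_{t+u}(k)}=\prod_{i=1}^u\Big(1+\frac{t+i-2k}{t+i}\Big)\le e^{u(|t-2k|+u)/t}.
\]
The mean of the right side under $b_t$ is at most $2e^{3/2}<9$. By Cauchy--Schwarz,
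\begin{equation}\label{eq:lazy}
p_{t+u}(x)\ge p_t(x)^2/9\qquad(0\le u\le\sqrt t).
\end{equation}
Let $g'=\lceil\sqrt S\rceil$. If $N\le g'$, apply \eqref{eq:lazy} to the likeliest state at time $N^2$. Otherwise apply part (a) to the chain from time $g'^2$ on, asking for $\lceil N/g'\rceil$ times with gap $g'$. These times are $O(\lambda^5N\sqrt S)$. By \eqref{eq:lazy}, each begins a run of $g'$ times at which $x$ has probability $\Omega(\lambda^{-4}S^{-2})$.
\end{proof}

\section{Proof of the Bound on the Number of Waves}\label{app:waves}

\begin{proof}[Proof of Lemma~\ref{lem:waves}]
Finitely many pairs $(Q,y)$ satisfy the hypothesis. A deterministic strategy matters only through the set of pairs on which it succeeds. By the minimax theorem, it suffices to find, for each prior on these pairs, a deterministic strategy that succeeds with probability at least $1/2$.

Draw $(Q,y)$ from the prior. Then draw a reference trajectory $(s_h,a_h)$ from $x$ under $Q$, using the policy in the hypothesis. The player does not observe it. Let $\mathcal F_{j,k}$ be the $\sigma$-field of the information in \eqref{eq:order}. It is determined by $Q$, and
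\[
\mathcal F_{j,k}\subseteq\mathcal F_{j,k+1}\subseteq\mathcal F_{j+1,k},\qquad K_{j,k}\subseteq K_{j,k+1}\subseteq K_{j+1,k}.
\]
Let $\zeta_j$ be the first $h<H$ with $s_h\notin K_{j,\lfloor h/g\rfloor}$, or $\infty$ if there is none. Then $\zeta_j\le\zeta_{j+1}$. In block $k$ of wave $j$, the player uses
\[
\pi_{j,h}(a|s)=\Prob(a_h=a\mid s_h=s,\ \zeta_j\ge h,\ \mathcal F_{j,k}),
\]
with an arbitrary choice on null events. This defines a strategy recursively, in lexicographic order of $(j,k)$.

\textbf{1. A potential for each wave.} Fix $j$. For $kg\le h\le(k+1)g$, let
\[
m_h^k(s)=\Prob(s_h=s,\ \zeta_j\ge h\mid\mathcal F_{j,k}).
\]
The rows of the states in $K_{j,k}$ are $\mathcal F_{j,k}$-measurable. So within the block, $m_h^k$ obeys the same recursion \eqref{eq:flow} as $\mu_{j,h}$. Both are $\mathcal F_{j,k}$-measurable. At the boundary $h=(k+1)g$, we have $\E[m_h^{k+1}|\mathcal F_{j,k}]=m_h^k$. By induction, $\mu_{j,h}(s)=0$ implies $m_h^k(s)=0$ almost surely.

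Let $\phi(m,\mu)=m\log(1+m/\mu)$, with $\phi(0,0)=0$, and put $\Psi_h^k=\sum_s\phi(m_h^k(s),\mu_{j,h}(s))$. Then $\Psi_0^0=\log2$. The function $\phi$ is nonnegative, convex and positively homogeneous, hence subadditive. So within a block,
\begin{equation}\label{eq:drop}
\Psi_{h+1}^k\le\Psi_h^k-\sum_{s\notin K_{j,k}}\phi(m_h^k(s),\mu_{j,h}(s)).
\end{equation}

\textbf{2. The cost of new information.} Fix a boundary $h=(k+1)g<H$. Let $Z_j$ equal $s_h$ if $\zeta_j\ge h$, and an extra symbol $\partial$ otherwise. For $\mu>0$, the function $m\mapsto m\log m-\phi(m,\mu)$ has second derivative $\mu^2/(m(m+\mu)^2)$, so it is convex. Apply conditional Jensen to it at each state, and to $m\log m$ at $\partial$. With $\Ent$ denoting entropy, this gives
\begin{equation}\label{eq:info}
\E\Psi_h^{k+1}-\E\Psi_h^k\le\Ent(Z_j|\mathcal F_{j,k})-\Ent(Z_j|\mathcal F_{j,k+1}).
\end{equation}
The variables $Z_j$ and $Z_{j+1}$ differ only on $\{\zeta_j<h\le\zeta_{j+1}\}$. These events are disjoint, so their probabilities $p_j$ sum to at most $1$. Moreover,
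\[
\Ent(Z_{j+1}|\mathcal F_{j+1,k})-\Ent(Z_j|\mathcal F_{j,k+1})\le\Ent(Z_{j+1}|Z_j)\le p_j\log(eS/p_j).
\]
By telescoping and concavity, the right sides of \eqref{eq:info} sum over $j$ to at most $\Lambda:=\log(S+1)+\log(eSN)$. Summing over boundaries and using \eqref{eq:drop}, we obtain
\begin{equation}\label{eq:budget}
\E\sum_{j=1}^N\sum_{h<H}\ \sum_{s\notin K_{j,k}}\phi(m_h^k(s),\mu_{j,h}(s))\le N\log2+B\Lambda,\qquad k=\lfloor h/g\rfloor.
\end{equation}

\textbf{3. Few waves miss.} Say that wave $j$ \emph{misses} if $\zeta_j<\infty$ and $\mu_{j,\zeta_j}(s_{\zeta_j})<\eta$. The probability of this is the expected sum of $m_h^k(s)$ over $h<H$ and $s\notin K_{j,k}$ with $\mu_{j,h}(s)<\eta$. Terms of size at most $\sqrt\eta$ add up to at most $HS\sqrt\eta\le2^{-24}$. Every other term is at most $\phi/\log(1/\sqrt\eta)$. By \eqref{eq:params}, $\log(1/\sqrt\eta)\ge\max\{\Lambda,24\log2\}$. So \eqref{eq:budget} bounds the expected number of misses by
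\[
N(2^{-24}+1/24)+B\le N/8.
\]

\textbf{4. The other waves make progress.} Suppose $\zeta_j$ lies in block $k$ and wave $j$ does not miss. Then $s_{\zeta_j}\in R_{j,k}\subseteq K_{j',k'}$ for all $j'>j$ and $k'\ge k$. Any later wave with finite $\zeta_{j'}$ therefore has $\zeta_{j'}>\zeta_j$ and $s_{\zeta_{j'}}\ne s_{\zeta_j}$. Hence there are at most $\min\{S,H\}\le N/16$ waves of this kind.

If $\zeta_N<\infty$, it follows that at least $15N/16$ waves miss. This has probability at most $2/15$. If $\zeta_N=\infty$, all of $s_0,\dots,s_{H-1}$ are revealed. So $y$ is revealed with probability at least $3/4-2/15>1/2$.
\end{proof}

\section{Proof of the Accuracy of the Survey}\label{app:survey}

\begin{proof}[Proof of Lemma~\ref{lem:survey}]
For each pair $z$, draw in advance a table of independent samples from $P_z$. Probes read this table in order of time and agent index. All other moves use independent randomness. Define $Q_z$ from the first $n_0$ entries, and put $\epsilon=\eta/(2H)$. By \citet{weissman2003}, $Q_z$ is farther than $\epsilon$ from $P_z$ with probability at most $2^Se^{-2n_0\epsilon^2}\le e^{-L}$. Assume that all rows are $\epsilon$-accurate.

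It remains to show that these entries are all read. For $M<M_0$, we count every sample as a probe, and this is the cited guarantee of the sampler. So let $M\ge M_0$.

Let $p_t$ be the law at time $t$ of an agent that always plays action $1$. By Hoeffding's inequality, with high probability the fraction of beacons at $x$ is within $\theta/4$ of $p_t(x)$ for all $x$ and $t\le T_0$. Then every launch time $t_j$ of every source $x$ has $p_{t_j}(x)\ge\theta/4$. Launches are greedy, so the state $x^*$ supplied by Lemma~\ref{lem:clock} launches all $N$ waves.

Condition on the tables, the beacon paths and the random choices of the strategies. This fixes the play of every crew's game on $Q$. Consider an ideal execution in which the agents are handed the resulting decision rules. Their paths before their probes are then independent.

Suppose a launched wave has $\mu_{j,h}(s)\ge\eta$. Each member of squad $(t_j,h,a)$ then probes $(s,a)$ at time $t_j+h$ with probability at least $(\theta/4)(\eta-H\epsilon)=\theta\eta/8$. The expected number of such probes is at least $4n_0L$. By Chernoff's bound, with high probability there are at least $n_0$ in every such case.

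On this event, the rows of $R_{j',k'}$ have been observed before time $t_{j'}+(k'+1)g$. Under \eqref{eq:order} this time is at most $t_j+kg$, because $t_j-t_{j'}\ge(j-j')g$. So every row is available when it is needed. By induction on time, the real execution equals the ideal one.

Finally, fix a state $y$. Under $P$, some policy from $x^*$ reaches $y$ before time $H$ with probability at least $1-D/H\ge7/8$. Under $Q$, this probability is at least $7/8-H\epsilon\ge3/4$. The $L$ strategies at $x^*$ are independent of each other and of the tables. By Lemma~\ref{lem:waves}, they all fail to reveal $y$ with probability at most $2^{-L}$. A union bound over $y$ completes the proof.
\end{proof}

\section{Proof of the Regret Bound for the Learning Stage}\label{app:learn}

We first compare the occupancies of two chains.

\begin{lemma}\label{lem:mult}
Let $\Gamma,\Gamma'$ be kernels on $S$ states, $0\le\gamma<1$, and $\nu$ a law with $\min_s\nu(s)\ge1/(2S)$. Put $d=\nu(I-\gamma\Gamma)^{-1}$ and $d'=\nu(I-\gamma\Gamma')^{-1}$. If
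\[
\epsilon:=\sum_sd(s)\sum_{s'}\big(\sqrt{\Gamma(s,s')}-\sqrt{\Gamma'(s,s')}\big)^2\le(30S)^{-2},
\]
then $d$ and $d'$ agree within a factor $3/2$ at every state.
\end{lemma}

\begin{proof}
Fix $y$. Let $b$ be the largest entry in column $y$ of $(I-\gamma\Gamma')^{-1}$, and let $f$ be that column divided by $b$. Then $0\le f\le1$, $b\le2Sd'(y)$ and $f=\mathbf 1_y/b+\gamma\Gamma'f$. Put
\[
E=\gamma\sum_sd(s)\,|(\Gamma'-\Gamma)f(s)|,\qquad V=\gamma\sum_sd(s)\Var_{\Gamma(s,\cdot)}f.
\]
We have $d'(y)/b=\nu f=d(I-\gamma\Gamma)f=d(y)/b+\gamma d(\Gamma'-\Gamma)f$. So $|d'(y)-d(y)|\le bE$ and $d(y)/b\le1+E$. Since $\gamma d\Gamma\le d$,
\[
V\le\sum_sd(s)\big(f(s)^2-(\gamma\Gamma f(s))^2\big)\le2\sum_sd(s)\,|f(s)-\gamma\Gamma f(s)|\le2+4E.
\]
Center $f$ at $\Gamma f(s)$ and use $p'-p=2\sqrt p(\sqrt{p'}-\sqrt p)+(\sqrt{p'}-\sqrt p)^2$. Cauchy--Schwarz gives
\[
E\le2\sqrt{\epsilon V}+\epsilon\le2\sqrt{2\epsilon}+E/4+17\epsilon.
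\]
Hence $E\le5\sqrt\epsilon$, and $|d'(y)-d(y)|\le d'(y)/3$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:learn}]
Each travel attempt succeeds with probability at least $7/8-\eta\ge1/2$. So travel takes at most $2H$ steps in expectation, and at most $LH$ with high probability. In particular, the first line of Algorithm~\ref{alg:learn} gives $n(z)\ge\bar M/(2SA)$ for all $z$.

Put $e(z)=\hat r(z)-\bar r(z)+\gamma(\hat P_z-P_z)v$. By Bernstein's inequality and a union bound over sample sizes, with high probability every epoch satisfies
\begin{align}
\sum_{s'}\Big(\sqrt{\hat P_z(s')}-\sqrt{P_z(s')}\Big)^2&\le\frac{6SL}{n(z)},\label{eq:hell}\\
|e(z)|&=O\bigg(\sqrt{\frac{(1+\Var_{P_z}v)L}{n(z)}}+\frac{DL}{n(z)}\bigg).\label{eq:bern}
\end{align}
Squared Hellinger distance is jointly convex, and $12SL\kappa\le(30S)^{-2}$. Applying Lemma~\ref{lem:mult} to the chains induced by $\pi$, in either order, gives the following.
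\begin{itemize}
\item[(C)] Let $d$ and $\hat d$ be the $P$- and $\hat P$-occupancies of an episode with $\min_s\nu(s)\ge1/(2S)$. If either $\sum_zd(z)/n(z)$ or $\sum_z\hat d(z)/n(z)$ is at most $2\kappa$, then $d$ and $\hat d$ agree within a factor $3/2$.
\end{itemize}

\textbf{1. Feasible occupancies are evaluated accurately.} Let $d$ be any $P$-occupancy. By \eqref{eq:occ},
\[
\sum_{z=(s,a)}d(z)\big(P_zv^2-v(s)^2\big)\le D^2,\qquad \sum_{z=(s,a)}d(z)\big(v(s)-P_zv\big)\le D.
\]
Gaps are nonnegative, so $v(s)-P_zv\ge-1$. Hence $v(s)^2-(P_zv)^2\le2D(v(s)-P_zv+1)$, and
\[
\sum_zd(z)\Var_{P_z}v\le2D\ell+3D^2.
\]
Now let $\hat d$ be feasible. By (C), \eqref{eq:bern}, Cauchy--Schwarz and $\kappa L\le1$, we have $\langle|e|,\hat d\rangle+D\le\mathcal E_\ell$ when $C_1$ is large enough. Equation \eqref{eq:occ} for $\hat P$ gives
\[
\langle\hat r,\hat d\rangle=\ell\rho^*-\langle\gap,\hat d\rangle+\langle e,\hat d\rangle+\Big(\nu v-\frac1\ell\sum_z\hat d(z)P_zv\Big).
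\]
The last bracket lies in $[-D,D]$. Therefore
\begin{equation}\label{eq:eval}
\big|\langle\hat r,\hat d\rangle-\ell\rho^*+\langle\gap,\hat d\rangle\big|\le\mathcal E_\ell.
\end{equation}

\textbf{2. The optimal policy stays feasible.} Let $d^*_{\nu,\ell}$ be the $P$-occupancy of $(\nu,\pi^*,\ell)$. We show by induction that, with high probability, at the start of epoch $\ell$,
\begin{equation}\label{eq:inv}
\sum_zd^*_{\nu,\ell}(z)/n(z)\le\kappa\quad\text{for every law }\nu.
\end{equation}
For $\ell=1$ this follows from the initial counts.

Assume \eqref{eq:inv} and fix $\nu$. Let $\nu'$ be the average of $\nu$ and the uniform law, and let $\hat d^*$ be the $\hat P$-occupancy of $(\nu',\pi^*,\ell)$. By (C), $\sum_z\hat d^*(z)/n(z)\le3\kappa/2$ and $d^*_{\nu,\ell}\le3\hat d^*$. So $\hat d^*$ is feasible with slack. Mixing in a little of the occupancy of the uniform policy gives a strictly positive feasible point.

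The feasible set is a polytope. Hence the maximizer $\hat d$ exists, is positive, and satisfies
\[
\langle\hat r,\hat d^*-\hat d\rangle+\frac{\mathcal E_\ell}{SA}\sum_z\Big(\frac{\hat d^*(z)}{\hat d(z)}-1\Big)\le0.
\]
Since $\langle\gap,\hat d^*\rangle=0$, \eqref{eq:eval} turns this into
\[
\langle\gap,\hat d\rangle+\frac{\mathcal E_\ell}{SA}\sum_z\frac{\hat d^*(z)}{\hat d(z)}\le3\mathcal E_\ell.
\]
Let $d$ be the $P$-occupancy of the chosen episode. By (C),
\begin{equation}\label{eq:design}
\langle\gap,d\rangle\le\tfrac92\mathcal E_\ell,\qquad \sum_zd^*_{\nu,\ell}(z)/d(z)\le\tfrac{27}2SA\quad\text{for every }\nu.
\end{equation}

We claim that the counts after the epoch satisfy $n(z)\ge\bar Md(z)/2$. If $d(z)\le1/(SA)$, the initial counts suffice. Otherwise let $U$ be the number of plays of $z$ after the travel in a complete episode. From any start state its mean is at most $2Sd(z)$. The Markov property then gives $\E U^2\le d(z)(1+4Sd(z))$.

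With high probability, the first episode of every slot is complete. For independent nonnegative variables, $\Prob(\sum(U_i-\E U_i)\le-x)\le\exp(-x^2/(2\sum\E U_i^2))$ \citep{maurer2003}. So $\bar M$ independent copies of $U$ sum to less than $\bar Md(z)/2$ with probability at most $\exp(-\bar M/(8SA+32S))\le e^{-L}$. This proves the claim.

By \eqref{eq:occ}, $d^*_{\nu,2\ell}=2d^*_{\nu'',\ell}$ for the law $\nu''=\frac12\nu+\frac1{4\ell}\sum_zd^*_{\nu,2\ell}(z)P_z$. With the new counts, \eqref{eq:design} gives $\sum_zd^*_{\nu,2\ell}(z)/n(z)\le54SA/\bar M=\kappa$. This closes the induction.

\textbf{3. Summing over epochs.} By (G2), an initial slot or a slot with $\ell\le H$ has expected gap sum $O(LD)$. If $\ell>H$, a slot starts at most $1+2L$ episodes in expectation. By (G2) and \eqref{eq:design}, each has expected gap sum at most $2H+D+\frac92\mathcal E_\ell$. Cutting an episode short cannot increase this sum. So an epoch contributes $\tilde O(\sqrt{DSA\bar M\ell}+\bar MD)$.

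An epoch $\ell\ge2$ begins only if the previous one has ended, which requires $\bar M\ell\le2MT$. There are $O(\log(2T))$ epochs, and $\bar M\le M+10^6S^4AL$. The lemma follows.
\end{proof}

\section{Proof of the Lower Bound}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $b=\lceil\log_2(4MS)\rceil$. We give four families of instances. All but the second are lazy. Every argument below also applies when the agents act in turn.

\textbf{1. Travel.} Take two states. The start state pays $0$ and moves to the other with probability $1/D$. The other pays $1$. There, action $1$ stays, and the remaining actions return with probability $1/2$. The regret is $\Omega(M\min\{T,D\})$.

The next two families are rings of locks with independent uniform bits. We follow the process until some agent first reaches the goal. A stage is \emph{touched} once an agent leaves its last layer from lane $0$ or $1$. Before then its bit has no effect, so we may draw the bit at that moment. An agent that has already chosen its lane passes with conditional probability at most $1/2$. If, with probability at least $1/2$, no reward is earned in the first $\tau$ steps, then some choice of bits has regret at least $\frac12M\min\{T,\tau\}$.

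\textbf{2. Exact lockstep.} Take $p=1$, $k=2$, $\ell=\lfloor\min\{D/8,S/12\}\rfloor$ and $q=\lfloor S/(12\ell)\rfloor$. Then \eqref{eq:admissible} holds and $n\ge S/12$. All agents share a layer, so all choose their lanes one step before a stage can be touched.

The touched stages of a lock form a prefix. Consider a passage of the team through a lock with at least $b$ untouched stages. A given agent passes the first $b$ of them with probability at most $2^{-b}$. If nobody does, at most $b$ new stages are touched and nobody reaches the goal.

The first $\lfloor\ell/b\rfloor$ laps contain at most $S$ passages, and $MS2^{-b}\le1/4$. So we may take $\tau=n\lfloor\ell/b\rfloor$. If $\ell\ge b$, the regret is
\begin{equation}\label{eq:lb2}
\Omega\big(M\min\{T,\ S\min\{D,S\}/b\}\big).
\end{equation}
If $\ell<b$, the hypothesis on $D$ forces $S=O(b)$, and family 1 gives \eqref{eq:lb2}.

\textbf{3. Approximate lockstep.} Let $m=\lfloor\min\{S/6,D^2/(72^2b^3)\}\rfloor$, and suppose first that $m\ge81b^3$. Take
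\[
k=\lceil8\sqrt{mb}\rceil,\qquad \ell=b,\qquad p=4bk/D,\qquad q=\lfloor m/(bk)\rfloor.
\]
Then $p\le1/2$, $q\ge1$, $m/2\le n\le m$, and \eqref{eq:admissible} holds. Let $\tau=\lfloor n/(2p)\rfloor$.

The coins that decide whether an agent advances are independent of the bits. By the maximal form of Bernstein's inequality, an agent's number of advances deviates from $pt$ by at least $k/4$ at some time $t\le\tau$ with probability at most $2e^{-k^2/(32m)}\le1/(4M)$. So with probability at least $3/4$, no agent deviates. Condition on such coins.

Up to time $\tau$, nobody completes a lap, and any two agents are less than $k/2$ layers apart. When one agent is in the last layer of a stage, all have left its first layer. So each agent opens each lock with probability at most $2^{-b}$, and $Mq2^{-b}\le1/4$. Since $\tau=\Omega(D\sqrt m/b^{3/2})$, the regret is
\begin{equation}\label{eq:lb3}
\Omega\big(M\min\{T,\ D\min\{D,\sqrt S\}/b^3\}\big).
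\end{equation}
If $m<81b^3$, then $\min\{D,\sqrt S\}=O(b^3)$, and family 1 gives \eqref{eq:lb3}.

\textbf{4. The statistical term.} We adapt the instance of \citet{jaksch2010}. The agents start at the root of a complete binary tree of depth $h=\lfloor\log_2S\rfloor-1$. The parity of the action selects a child, and the move succeeds with probability $1/2$. At a leaf, one action returns to the root with probability $1/2$. The other actions are \emph{arms}, which lead to a rewarding state with probability $\delta=4/D$. That state pays $1$ and returns to the root with probability $\delta$. Unsuccessful moves stay in place, and all other rewards are $0$.

There are $K=(A-1)2^h\ge SA/8$ arms. One special arm has success probability $\delta(1+u)$, where $u=\min\{1,\frac1{24}\sqrt{K/(\delta MT)}\}$. For large $C$, the instance is lazy, its diameter is at most $D$, $K\ge24$, and $\beta:=2+2h\delta\le3$.

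Let $R$, $X$, $U$ and $U_*$ be the expected total reward, number of entries to the rewarding state, number of arm pulls, and number of special pulls. Then $X=\delta(U+uU_*)$ and $\delta R\le X$. Each entry needs its own descent of the tree. Hence
\[
MT\ge R+U+2hX\ge\beta R-uU_*.
\]
Always using the special arm shows that $\rho^*\ge1/(\beta-u/(1+u))\ge(1+u/6)/\beta$. So the regret is at least $(u/\beta)(MT/6-U_*)$.

Let $U_j^0$ be the expected number of pulls of arm $j$ when no arm is special. The Kullback--Leibler divergence from that law of the joint history to the law with $j$ special is at most $2\delta u^2U_j^0$. By Pinsker's and Jensen's inequalities, the average of $U_*$ over the choice of special arm is at most
\[
MT/K+MTu\sqrt{\delta MT/K}\le MT/12.
\]
Some choice therefore has regret at least
\begin{equation}\label{eq:lb4}
uMT/36=\Omega\big(\min\{MT,\sqrt{DSAMT}\}\big).
\end{equation}

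The lazy bound follows from \eqref{eq:lb3} and \eqref{eq:lb4}. The general bound follows from these and \eqref{eq:lb2}, because $\sigma\le S\min\{D,S\}+D\min\{D,\sqrt S\}$.
\end{proof}

\end{document}
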